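\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\mathrm{KL}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Sharp Time-Uniform Generalization Bound for Langevin Dynamics\\ and its Application to Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case expected generalization error of Langevin dynamics for smooth, dissipative, non-convex losses. For sample size $n$ and inverse temperature $\beta\ge1$, the error is at most of order $\min\{n^{-1/2},\beta^{3/2}n^{-1}\}$ at every time. Earlier time-uniform bounds of order $n^{-1}$ grow exponentially in $\beta$. We avoid this growth by controlling the sensitivity of the dynamics through its entropy production. In every sufficiently large fixed dimension we prove a matching lower bound for all $\beta\ge1$ and $n$. In particular, the error at a finite time can exceed that of the Gibbs measure by a factor of order $\sqrt\beta$. As an application, we bound the generalization error and the excess risk of simulated annealing.
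\end{abstract}

\section{Introduction}

A guarantee for a learning algorithm should say how the error depends on the hyperparameters. For stochastic gradient Langevin dynamics (SGLD), two of the main ones are the running time $t$ and the inverse temperature $\beta$. Let $\ell(w;z)\ge0$ be the loss of a parameter $w\in\R^d$ at a data point $z\in\mathcal Z$, and let $S=(z_1,\dots,z_n)$ be an independent sample from a distribution $\mathcal D$. Put $L(w)=E_{z\sim\mathcal D}[\ell(w;z)]$ and $L_n(w)=\frac1n\sum_i\ell(w;z_i)$. The continuous-time form of SGLD is
\begin{equation}\label{LD}
dX_t=-\nabla L_n(X_t)\,dt+\sqrt{2/\beta}\,dW_t,\qquad X_0=x_0,
\end{equation}
where the Brownian motion $W$ is independent of $S$. Its generalization error is
\[
\gen(X_t)=E[L(X_t)]-E[L_n(X_t)].
\]
Non-convex optimization requires both $t$ and $\beta$ to be large. For smooth dissipative losses and large $\beta$, Suzuki \cite[Theorem 2.2]{Suzuki} proved
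\begin{equation}\label{old}
|\gen(X_t)|\le C_1\left(\sqrt{\frac{\log(n+1)}n}+(1+|x_0|^3)\exp\Big\{C_2\beta-\frac t{e^{C_3\beta}}\Big\}+(1+|x_0|^2)\sqrt{\frac{\log(\beta+1)}\beta}\right).
\end{equation}
This bound becomes informative only after an exponentially long time, and it does not vanish as $n\to\infty$.

Other works give bounds of three kinds. Mou et al.\ \cite{Mou} obtain the order $\sqrt{\beta t}/n$ for bounded Lipschitz losses, which grows with time. The works \cite{RRT,LLQ,FR,Suzuki2,FF,DC} treat long times through a logarithmic Sobolev constant or a contraction rate. The best order obtained this way for general non-convex losses is $e^{O(\beta)}/n$. Finally, Harel et al.\ \cite{Harel} use the monotonicity of relative entropy. For a bounded test loss and a suitable random initialization, they obtain at every time a dimension-free high-probability bound of order $\sqrt{(\beta+\log n)/n}$.

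However, the Gibbs measure, which is the limit of \eqref{LD}, has an error of order only $\beta/n$ (see \cite{XR} for bounded losses). To our knowledge, it was not known whether \eqref{LD} satisfies a time-uniform bound of order $\mathrm{poly}(\beta)/n$.

Our first result, Theorem \ref{upper}, gives such a bound. Under the assumptions of \cite{Suzuki}, it replaces \eqref{old} by
\begin{equation}\label{new}
\sup_{t\ge0}|\gen(X_t)|\le C\min\Big\{\frac1{\sqrt n},\ \frac{\beta^{3/2}}n\Big\}.
\end{equation}
The first term is a routine sharpening of the Rademacher complexity argument of \cite{Suzuki}. The second term is the main contribution. Our second result, Theorem \ref{lower}, shows that \eqref{new} is optimal for every pair $(\beta,n)$ once $d$ exceeds an absolute constant. Our third result, Theorem \ref{SA}, applies these bounds to simulated annealing (SA).

Section \ref{main} states the three theorems, and Sections \ref{pf1}, \ref{pf2} and \ref{pf3} prove them in turn. The Appendix collects standard estimates and the quoted results.

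\section{Main Result}\label{main}

We write $|\cdot|$ for the Euclidean norm. The notation $O_\alpha(g)$ stands for a quantity bounded in absolute value by $C_\alpha g$, where $C_\alpha$ depends only on $\alpha$. Fix positive numbers $\alpha_0=(m,b,M,B)$. We call $F\in C^1(\R^d;\R)$ \emph{admissible} if $F\ge0$, $F(0)\le B$, and
\[
\langle\nabla F(x),x\rangle\ge m|x|^2-b,\qquad |\nabla F(x)-\nabla F(y)|\le M|x-y|,\qquad x,y\in\R^d.
\]
Convex combinations of admissible functions are admissible.

\begin{assu}\label{ass}
The loss $\ell$ is measurable, and $\ell(\cdot;z)$ is admissible for every $z\in\mathcal Z$.
\end{assu}

This is Assumption 2.1 of \cite{Suzuki}. The bound on $|\nabla\ell(0;z)|$ required there follows from Lemma \ref{growth}.

\begin{thm}\label{upper}
Let Assumption \ref{ass} hold, let $\beta\ge1$, and put $\Lambda=1+|x_0|^2+d/\beta$. Then, for all $n\ge1$ and $t\ge0$,
\begin{align}
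|\gen(X_t)|&\le O_{\alpha_0}\Big(\Lambda^{5/2}\,\frac{\beta^{3/2}}n\Big),\label{fast}\\
|\gen(X_t)|&\le O_{\alpha_0}\Big(\Lambda\sqrt{\frac dn}\Big).\label{slow}
\end{align}
\end{thm}

The implied constants do not depend on $d$. Hence \eqref{fast} is dimension-free when $\beta\ge d$.

\begin{thm}\label{lower}
There is an absolute constant $d_0$ such that, for each $d\ge d_0$, there are $\alpha_0$, $R_0$ and $c>0$ with the following property. Let $\mathcal D$ be uniform on $\mathcal Z=\{-1,1\}$. For all $\beta\ge1$ and $n\ge1$, there are a loss satisfying Assumption \ref{ass} and an initial value with $|x_0|\le R_0$ for which
\begin{equation}\label{low}
\sup_{t\ge0}\gen(X_t)\ge c\min\Big\{\frac1{\sqrt n},\ \frac{\beta^{3/2}}n\Big\}.
\end{equation}
\end{thm}

For the third result, let $\gamma:[0,\infty)\to(0,\infty)$ be nondecreasing, and define SA by
\begin{equation}\label{SAeq}
dZ_t=-\nabla L_n(Z_t)\,dt+\sqrt{2/\gamma(t)}\,dW_t,\qquad Z_0=x_0.
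\end{equation}
We call $\gamma$ a \emph{doubling schedule} if $\gamma=2^k$ on $[s_k,s_{k+1})$ for some times $0=s_0<s_1<\cdots\to\infty$.

\begin{thm}\label{SA}
Let Assumption \ref{ass} hold and put $\alpha_1=(\alpha_0,\gamma(0),d)$. For every schedule and every $t\ge0$,
\begin{equation}\label{SA1}
|\gen(Z_t)|\le O_{\alpha_1}\big((1+|x_0|^2)\,n^{-1/2}\big).
\end{equation}
For every doubling schedule and every $t\ge0$,
\begin{equation}\label{SA2}
|\gen(Z_t)|\le O_{\alpha_1}\big((1+|x_0|^5)\,\gamma(t)^{3/2}n^{-1}\big).
\end{equation}
There is $\kappa=\kappa(\alpha_1)$ such that, if in addition $s_{k+1}-s_k=\exp(\kappa2^k)$ for all $k$, then for $t\ge s_1$
\begin{equation}\label{SA3}
E[L(Z_t)]-\min L\le O_{\alpha_1}\left((1+|x_0|^5)\Big(\min\Big\{\frac1{\sqrt n},\frac{(\log t)^{3/2}}n\Big\}+\frac{\log\log t}{\log t}\Big)\right).
\end{equation}
\end{thm}

For comparison, \cite[Theorem 2.4]{Suzuki} treats the schedule $\gamma(t)=\log\log\log t$. It gives the order $\sqrt{n^{-1}\log(n+1)}+1/\log\log\log\log t$ for both the generalization error and the excess risk. Inequality \eqref{SA1} covers that schedule. The last term of \eqref{SA3} is the usual optimization error of logarithmic cooling (compare \cite{HKS,RRT}), and we claim no novelty for it.

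\begin{rem}
Like \eqref{old}, our bounds concern expectations and continuous time. We do not claim \eqref{fast} for a fixed positive step size. We also leave open the optimal dependence on $d$ and the optimal power of $\beta$ when $d<d_0$.
\end{rem}

\section{Proof of Theorem \ref{upper}}\label{pf1}

In this section and in Appendices \ref{appA} and \ref{appB}, $C$ denotes constants depending only on $\alpha_0$. We call a function \emph{regular} if it is smooth and its derivatives of each order $\ge2$ are bounded. For a regular admissible $F$, put
\[
\mu(dx)\propto e^{-\beta F(x)}dx,\qquad \A=\beta^{-1}\Delta-\langle\nabla F,\nabla\rangle,\qquad \Gamma(u,v)=\beta^{-1}\langle\nabla u,\nabla v\rangle,\qquad \Gamma(u)=\Gamma(u,u),
\]
where $\mu$ is a probability measure. Let $P_t$ be the diffusion semigroup generated by $\A$.

We use the following standard facts \cite{BGL}. The semigroup $P_t$ is symmetric on $L^2(\mu)$, with Dirichlet form $\mu(\Gamma(u,v))$ on $H^1(\mu)$. For $u\in L^2(\mu)$, the map $t\mapsto P_tu$ is continuous from $[0,\infty)$ to $L^2(\mu)$ and smooth from $(0,\infty)$ to the domain of $\A$. The product and chain rules hold in $H^1(\mu)\cap L^\infty$.

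\subsection{Response to a change of the potential}

The first lemma is a form of the thermodynamic uncertainty relation of statistical physics. Its second inequality corresponds to \cite{KS}. Its first corresponds to the bound on the response to a change of \emph{mobility} in \cite{PAE} and \cite[(18)]{CKPL}. We prove the version that we need.

\begin{lem}\label{tur}
Let $K\ge1$, $0\le h\le e^K$, $\mu(h)\le1$ and $|f|\le1$. Then, for all $t>0$,
\[
\int_0^t\mu\big(|\Gamma(P_sh,P_{t-s}f)|\big)\,ds\le\sqrt K,\qquad |\mu(h\,\A P_tf)|\le\frac{\sqrt K}t.
\]
\end{lem}

\begin{proof}
Let $\varepsilon>0$, $v_s=P_sh+\varepsilon$, $u_s=P_{t-s}f$ and $a=\mu(h)$. For $0<s<t$, integration by parts gives
\[
\frac d{ds}\mu(v_s\log v_s)=-\mu\Big(\frac{\Gamma(v_s)}{v_s}\Big),\qquad
\frac d{ds}\mu(v_su_s^2)=\mu(u_s^2\A v_s)-2\mu(v_su_s\A u_s)=2\mu(v_s\Gamma(u_s)).
\]
We integrate both identities. Jensen's inequality for $\mu(v_t\log v_t)$ and the bound $|f|\le1$ yield
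\[
\int_0^t\mu\Big(\frac{\Gamma(v_s)}{v_s}\Big)ds\le\mu(v_0\log v_0)-(a+\varepsilon)\log(a+\varepsilon),\qquad
\int_0^t\mu(v_s\Gamma(u_s))\,ds\le\frac{a+\varepsilon}2 .
\]
Apply the Cauchy--Schwarz inequality and let $\varepsilon\to0$. The square of the integral in the statement is then at most $\frac a2(aK-a\log a)\le\frac12(K+1)\le K$. The second inequality follows because $\mu(h\A P_tf)=-\mu(\Gamma(P_sh,P_{t-s}f))$ for every $s\in(0,t)$.
\end{proof}

We need the response to a change of the \emph{potential}. As \eqref{deriv} will show, it is given by the bilinear form
\[
D_t(g,f)=\int_0^t\mu\big(P_sh\;\Gamma(g,P_{t-s}f)\big)\,ds,\qquad g\in H^1(\mu),\ f\in L^2(\mu).
\]
Let $C_P$ be the best constant in the Poincar\'e inequality $\operatorname{Var}_\mu(u)\le C_P\,\mu(\Gamma(u))$, and put $\osc g=\sup g-\inf g$. The key estimate is \eqref{key}, which involves neither $t$ nor $C_P$.

\begin{lem}\label{resp}
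Let $h$ and $K$ be as in Lemma \ref{tur}. For all $t>0$,
\begin{align}
|D_t(g,f)|&\le3e^K\sqrt{C_P}\;\mu(\Gamma(g))^{1/2}\,\|f\|_{L^2(\mu)},\label{crude}\\
|D_t(g,f)|&\le5\sqrt K\,(\osc g)\,\|f\|_\infty\qquad\text{if $g$ and $f$ are bounded}.\label{key}
\end{align}
\end{lem}

\begin{proof}
For $\lambda\ge1/C_P$ we have $\lambda e^{-2\lambda s}\le s^{-1}e^{-s/C_P}$. The spectral theorem therefore gives $\mu(\Gamma(P_sf))\le s^{-1}e^{-s/C_P}\|f\|^2_{L^2(\mu)}$. Since $\int_0^\infty s^{-1/2}e^{-s/(2C_P)}ds=\sqrt{2\pi C_P}$, the integral defining $D_t$ converges absolutely and \eqref{crude} holds.

For \eqref{key}, we may assume $0\le g\le1$ and $|f|\le1$. Put $v_s=P_sh$ and $u_s=P_{t-s}f$. By the product rule,
\begin{equation}\label{split}
\mu(v_s\Gamma(g,u_s))=-\mu(gv_s\,\A u_s)-\mu(g\,\Gamma(v_s,u_s)).
\end{equation}
By Lemma \ref{tur}, the last term contributes at most $\sqrt K$ to $|D_t|$.

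We treat the other term separately on the two halves of $[0,t]$. The function $gv_s$ satisfies the hypotheses imposed on $h$. Hence $|\mu(gv_s\A u_s)|\le\sqrt K/(t-s)$, and $[0,t/2]$ contributes at most $\sqrt K\log2$. On $[t/2,t)$ we move the time derivative to $v_s$ and use the symmetry of $\A P_s$:
\[
-\mu(gv_s\A u_s)=\frac d{ds}\mu(gv_su_s)-\mu(gu_s\,\A v_s)=\frac d{ds}\mu(gv_su_s)-\mu\big(h\,\A P_s(gu_s)\big).
\]
Since $|\mu(gv_su_s)|\le1$, the derivative contributes at most $2$. Since $|gu_s|\le1$, Lemma \ref{tur} bounds the last term by $\sqrt K/s$, so it contributes at most $\sqrt K\log2$. The total is at most $2+(1+2\log2)\sqrt K\le5\sqrt K$.
\end{proof}

\subsection{Proof of (\ref{fast})}

The losses are unbounded, so \eqref{key} does not apply directly. We use it on a ball. Outside the ball we use \eqref{crude}, whose exponential constants are absorbed by the tail of $\mu$.

\begin{prop}\label{stab}
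Let $F_0,F_1$ be admissible, with semigroups $P^0_t,P^1_t$ at inverse temperature $\beta\ge1$. Suppose that $G=F_1-F_0$ satisfies $|G(x)|\le\varepsilon(1+|x|^2)$ and $|\nabla G(x)|\le\varepsilon(1+|x|)$. Then, for every continuous $f$ with $|f(x)|\le1+|x|^2$,
\[
\sup_{t\ge0}|P_t^1f(x_0)-P_t^0f(x_0)|\le C\varepsilon\Lambda^{5/2}\beta^{3/2}.
\]
\end{prop}

\begin{proof}
By Lemma \ref{moment} and approximation, we may assume $f\in C_c^\infty$. By Remark \ref{moll}, we may assume that $F_0$ and $F_1$ are regular, at the cost of doubling $\varepsilon$.

For $\theta\in[0,1]$, let $X^\theta$ and $P^\theta_t$ correspond to the admissible function $F_0+\theta G$, with $X_0^\theta=x_0$ and a common Brownian motion. The function $P^\theta_{t-s}f$ is smooth, and its gradient is bounded on $[0,t]\times\R^d$. It\^o's formula for $P^\theta_{t-s}f(X^{\theta'}_s)$ gives
\[
P_t^{\theta'}f(x_0)-P_t^\theta f(x_0)=-(\theta'-\theta)\,\beta\int_0^tE\big[\Gamma(G,P^\theta_{t-s}f)(X_s^{\theta'})\big]ds.
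\]
As $\theta'\to\theta$, we have $X^{\theta'}_s\to X_s^\theta$ by Gronwall's lemma, and the moments stay bounded. Therefore
\begin{equation}\label{deriv}
\frac d{d\theta}P_t^\theta f(x_0)=-\beta\int_0^tE\big[\Gamma(G,P^\theta_{t-s}f)(X^\theta_s)\big]ds.
\end{equation}
It suffices to bound the integral in \eqref{deriv} by $C\varepsilon\Lambda^{5/2}\sqrt\beta$. We fix $\theta$, drop it from the notation, and put $t_0=1/(2M)$.

It\^o's isometry and Lemma \ref{moment} give
\[
2\int_0^tE[\Gamma(P_{t-s}f)(X_s)]\,ds=\operatorname{Var}f(X_t)\le C\Lambda^2,\qquad E[\Gamma(G)(X_s)]\le C\varepsilon^2\Lambda/\beta.
\]
Thus the times $s\le\min\{t,t_0\}$ contribute at most $C\varepsilon\Lambda^{3/2}\beta^{-1/2}$.

If $t>t_0$, the rest of the integral is $D(G,f)$, where $D=D_{t-t_0}$ and $h$ is the density of $X_{t_0}$ with respect to $\mu$. By Lemma \ref{gibbs}(iii), we may take $K=C\beta\Lambda$. For $R\ge1$, let $\bar G$ and $\bar f$ be the truncations of $G$ and $f$ at the levels $\pm\varepsilon(1+R^2)$ and $\pm(1+R^2)$. Then \eqref{key} gives
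\[
|D(\bar G,\bar f)|\le C\varepsilon R^4\sqrt{\beta\Lambda}.
\]
The functions $G-\bar G$ and $f-\bar f$ vanish on $\{|x|\le R\}$. Moreover $|f-\bar f|\le|f|$, and the gradients of $\bar G$ and $G-\bar G$ are bounded by $|\nabla G|$ almost everywhere. By Lemma \ref{gibbs}(i), for all $r\ge0$,
\[
\int_{|x|\ge r}(1+|x|^2)^2\,d\mu\le\exp\{C(\beta+d)-\beta mr^2/16\}.
\]
We use this with $r=0$ and $r=R$. Since $\beta+d\le\beta\Lambda$, \eqref{crude} and Lemma \ref{gibbs}(ii) give
\[
|D(G-\bar G,f)|+|D(\bar G,f-\bar f)|\le\varepsilon\exp\{C\beta\Lambda-\beta mR^2/32\}.
\]
Choose $R^2=C'\Lambda$, with $C'=C'(\alpha_0)$ so large that the exponent is negative. Adding the three terms, we obtain $|D(G,f)|\le C\varepsilon\Lambda^{5/2}\sqrt\beta$.
\end{proof}

We conclude with the usual stability argument \cite{BE}. Let $S^i$ be the sample with $z_i$ replaced by an independent copy, and let $P^S_t$ be the semigroup for the sample $S$. Since $z_i$ is independent of $S^i$,
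\begin{equation}\label{replace}
\gen(X_t)=\frac1n\sum_{i=1}^nE\Big[\big(P_t^{S^i}\ell(\cdot;z_i)\big)(x_0)-\big(P_t^S\ell(\cdot;z_i)\big)(x_0)\Big].
\end{equation}
By Lemma \ref{growth}, Proposition \ref{stab} applies to the two empirical losses with $\varepsilon=C/n$ and $f=\ell(\cdot;z_i)/C$. This proves \eqref{fast}. \qed

\begin{rem}
For the Gibbs measure, the derivative corresponding to \eqref{deriv} is $-\beta\operatorname{Cov}_\mu(G,f)$. Its generalization error is therefore $O_{\alpha_0,d}(\beta/n)$. Theorem \ref{lower} shows that the additional factor $\sqrt\beta$ does occur at finite times.
\end{rem}

\begin{rem}
The argument gives an explicit constant in the regularized setting of \cite{LLQ,Harel}. Suppose that $\ell$ takes values in $[0,1]$ and has an $M$-Lipschitz gradient. Run the dynamics on $L_n+\lambda|x|^2/(2\beta)$, with $\lambda>0$ and $\beta\ge1$, from the law $N(0,\lambda^{-1}I)$. The initial density satisfies $h\le e^\beta$, and $\osc G\le2/n$. For $0\le f\le1$, average \eqref{deriv} over $x_0$ and apply \eqref{key} to $f-\frac12$. The laws of $X_t$ for neighboring samples are then within total variation distance $5\beta^{3/2}/n$. So every $[0,1]$-valued test loss has expected generalization error at most $5\beta^{3/2}/n$, for all $t$, $d$, $M$ and $\lambda$.
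\end{rem}

\subsection{Proof of (\ref{slow})}\label{peel}

Put $\Delta_R=\sup_{|w|\le R}|L(w)-L_n(w)|$ and $R_j=2^j\sqrt\Lambda$. By Lemma \ref{moment}, $P(|X_t|>R_{j-1}\mid S)\le C2^{-6j}$ for every $S$ and every $j\ge1$. Since $\Delta_R$ depends only on $S$, Lemma \ref{chain} gives
\[
E|L(X_t)-L_n(X_t)|\le E[\Delta_{\sqrt\Lambda}]+\sum_{j\ge1}E\big[\Delta_{R_j}\,P(|X_t|>R_{j-1}\mid S)\big]\le C\Lambda\sqrt{\frac dn}\,\sum_{j\ge0}2^{-4j}.
\]
This proves \eqref{slow}. \qed

\section{Proof of Theorem \ref{lower}}\label{pf2}

All losses in this section have the form $\ell(x;z)=F(x)+zG(x)$. With $\bar z=\frac1n\sum_iz_i$, we have $L=F$, $L_n=F+\bar zG$ and
\begin{equation}\label{gapz}
\gen(X_t)=-E[\bar z\,G(X_t)],\qquad E[\bar z]=0,\quad E[\bar z^2]=n^{-1},\quad E[\bar z^4]\le3n^{-2}.
\end{equation}

The main example is a long, narrow valley coiled into a bounded set. It is modeled on Whitney's example of a function that is non-constant on a connected set of critical points \cite{Whitney}. The process drifts a distance $T$ along the valley, with fluctuations of order $\sqrt T$, and $T$ can be of order $\beta$. One part of $G$ changes the speed by a relative amount of order $\beta\bar z$. The other part reads the position on the scale $\sqrt T$. The error is then of order $\beta\sqrt T/n$.

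Let $\rho$ be a large constant depending only on $d$, to be fixed in Section \ref{corr}. Until the last step of the proof, assume that
\begin{equation}\label{range}
\rho^6\le T\le\beta/\rho^2,\qquad\text{and put}\quad\delta=\beta^{-1/3},\quad\omega=\delta^2+\rho^2/T.
\end{equation}
Then $\beta\ge\rho^8$, so $\delta$ and $\omega$ are small when $\rho$ is large. In this section, $C$ and $O(\cdot)$ depend only on $d$, while $C_\rho$ may also depend on $\rho$.

\subsection{Construction of the loss}

\paragraph{Functions along the valley.}
Put
\[
\varphi(u)=u+\tfrac12\sin u,\qquad a=\frac{1-\varphi''}{\varphi'},\qquad U(u)=-\int_0^ua(v)\,dv,\qquad \LL_0w=w''+aw'.
\]
Then $a$ is smooth and $2\pi$-periodic, and $\LL_0\varphi=1$. Integration by parts gives
\[
\int_0^{2\pi}\frac{\LL_0\sin}{\varphi'}\,du=\int_0^{2\pi}\frac{\cos u}{(1+\frac12\cos u)^2}\,du<0,
\]
where the sign follows by pairing $u$ with $u+\pi$. Hence there are an absolute constant $c_*>0$ and a smooth $2\pi$-periodic function $g$ with
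\begin{equation}\label{gdef}
\varphi'g'=c_*+\LL_0\sin.
\end{equation}

\paragraph{The curve.}
Let $k$ and $\psi_0$ be as in Theorem \ref{assouad}, and put $d_0=k+5$. Convolve $\psi_0$ with a fixed smooth probability density of compact support, and append zero coordinates. This gives a smooth $\psi:\R\to\R^{d-5}$ whose first three derivatives are bounded, with
\[
|\psi(u)|\le C(1+|u|^{1/2}),\qquad|\psi(u)-\psi(v)|\ge|u-v|^{1/2}-C.
\]
Identifying $\mathbb C$ with $\R^2$, define
\[
\xi(u)=\Big(e^{iu},\ e^{i\delta u},\ \beta^{-1/2}\psi(u),\ \rho^2\sin\frac{u-T}{\rho\sqrt T}\Big)\in\R^d.
\]
The first three derivatives of the last three blocks are $O(\sqrt\omega)$. Thus
\begin{equation}\label{speed}
|\xi'|^2=1+O(\omega),\qquad\langle\xi',\xi''\rangle=O(\omega),\qquad|\xi''|+|\xi'''|\le C.
\end{equation}
For all $u,v\in\R$ we also have
\begin{equation}\label{sep}
|\xi(u)-\xi(v)|\ge\min\{|u-v|/2,\ \delta\},\qquad|u-v|\le2\beta|\xi(u)-\xi(v)|^2+C.
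\end{equation}
The second inequality comes from the third block. For the first, use the first block if $|u-v|\le\pi$, and the second block if $\pi\le|u-v|\le\pi/\delta$. In the remaining case the third block gives at least $\delta^{3/2}(\sqrt{\pi/\delta}-C)\ge\delta$.

\paragraph{Coordinates near the curve.}
Let $r(x)$ be the distance from $x$ to $\xi(\R)$. It is attained because $|\xi(u)|\to\infty$ as $|u|\to\infty$. On $\mathcal T=\{r<\delta/2\}$ it is attained at a unique parameter $u(x)$. Indeed, two such parameters differ by less than $2\delta$ by \eqref{sep}, and $v\mapsto|x-\xi(v)|^2$ is strictly convex between them by \eqref{speed}.

Uniqueness makes $u$ continuous. The implicit function theorem applied to $\langle x-\xi(u),\xi'(u)\rangle=0$ then shows that $u$ is smooth. With $\xi$ and its derivatives evaluated at $u(x)$,
\[
\nabla u=\frac{\xi'}J,\qquad J=|\xi'|^2-\langle x-\xi,\xi''\rangle,\qquad\nabla J=-\xi''+\big(3\langle\xi',\xi''\rangle-\langle x-\xi,\xi'''\rangle\big)\nabla u.
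\]
In particular, $\Delta u=\langle\xi'',\nabla u\rangle/J-\langle\xi',\nabla J\rangle/J^2$. Put $\eta(x)=r(x)+\omega$. By \eqref{speed}, on $\mathcal T$ we have
\begin{equation}\label{tube}
\begin{gathered}
\nabla u=\xi'+O(\eta),\qquad|\nabla u|^2=1+O(\eta),\qquad\Delta u=O(\eta),\qquad\nabla^2u=O(1),\\
\nabla(r^2/2)=x-\xi\ \perp\ \nabla u,\qquad\nabla^2(r^2/2)=O(1).
\end{gathered}
\end{equation}

\paragraph{The loss.}
On $\mathcal T$ put $H=r^2/2+U(u)/\beta$. Then $|\nabla H|\le C\delta$ and $|\nabla^2H|\le C$. Let
\[
\K=\{x:r(x)\le\delta/4,\ |u(x)|\le\beta\}.
\]
This compact set lies in the ball of radius $R_0=C\rho^2$ about the origin, and $|H|\le C$ on it. We claim that, for $x,y\in\K$,
\begin{equation}\label{jet}
|H(y)-H(x)-\langle\nabla H(x),y-x\rangle|\le C|x-y|^2,\qquad|\nabla H(x)-\nabla H(y)|\le C|x-y|.
\end{equation}
If $|x-y|<\delta/4$, the segment $[x,y]$ lies in $\mathcal T$ and Taylor's theorem applies. Otherwise both gradients are $O(|x-y|)$, and $|\xi(u(x))-\xi(u(y))|\le3|x-y|$. Then \eqref{sep} gives
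\[
|H(x)-H(y)|\le\delta^2+C|u(x)-u(y)|/\beta\le C(\delta^2+|x-y|^2+\beta^{-1})\le C|x-y|^2.
\]
This proves \eqref{jet}.

Let $\tilde H$ be the extension of $(H,\nabla H)|_\K$ given by Theorem \ref{ext}. Fix $\tilde g\in C_c^\infty(\R^2)$ with $\tilde g(e^{iu})=g(u)$, and $\chi\in C_c^\infty(\R)$ with $\chi(y)=y$ on $[-2,2]$. Define
\[
F(x)=\tilde H(x)+\tfrac12(|x|-R_0)_+^2+C_\rho,\qquad G(x)=\tilde g(x_1,x_2)+\rho^2\chi(x_d/\rho^2),\qquad x_0=\xi(0).
\]
Then $|G|\le C\rho^2$ and $|\nabla G|+|\nabla^2G|\le C$. Choose the additive constant so that $F\pm G\ge0$. The gradients of $F\pm G$ are $C$-Lipschitz, and $\langle\nabla(F\pm G)(x),x\rangle\ge|x|^2-C_\rho|x|$. Hence Assumption \ref{ass} holds with an $\alpha_0$ depending only on $d$ and $\rho$. Moreover,
\begin{equation}\label{Gcurve}
G(\xi(u))=g(u)+\rho^2\sin\frac{u-T}{\rho\sqrt T}.
\end{equation}

\subsection{The unperturbed process}\label{corr}

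Given $\bar z=\theta$, the process $(X_{\beta t})_{t\ge0}$ has the law of the solution of
\[
dY^\theta_t=-\beta\nabla(F+\theta G)(Y_t^\theta)\,dt+\sqrt2\,dW_t,\qquad Y_0^\theta=x_0.
\]
Write $Y=Y^0$ and $\LL=\Delta-\beta\langle\nabla F,\nabla\rangle$. Let $\tau$ be the first time at which $r(Y_t)=\delta/4$ or $|u(Y_t)|=\beta$, and put $\sigma=\min\{\tau,T\}$. Define
\[
N=\sqrt2\int_0^\sigma\varphi'(u(Y_t))\langle\nabla u(Y_t),dW_t\rangle,\qquad Q_t=\sqrt2\int_0^t\langle\nabla G(Y_s),dW_s\rangle,\qquad I=\int_0^\sigma\eta(Y_t)\,dt.
\]
The Burkholder--Davis--Gundy inequality gives $\|N\|_{L^4}+\|Q_T\|_{L^2}\le C\sqrt T$.

\begin{lem}\label{cov}
If $\rho$ is sufficiently large, then $E[G(Y_T)Q_T]\ge2\sqrt T$ whenever \eqref{range} holds.
\end{lem}

\begin{proof}
On $\K$ we have $\beta\nabla F=\beta(x-\xi)-a(u)\nabla u$. By \eqref{tube} and Young's inequality, for $w\in\{\varphi,\sin\}$ and $p\in\{2,9\}$,
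\begin{align}
\LL(w\circ u)&=(\LL_0w)(u)|\nabla u|^2+w'(u)\Delta u=(\LL_0w)(u)+O(\eta),\label{Lw}\\
\LL r^{2p}&\le-2p\beta r^{2p}+Cr^{2p-2}\le-\beta r^{2p}+C\beta^{1-p}.\label{Lr}
\end{align}

\emph{Step 1: the process stays in $\K$.} By \eqref{Lr} and It\^o's formula,
\[
E[r(Y_\sigma)^{2p}]+\beta E\int_0^\sigma r(Y_t)^{2p}dt\le CT\beta^{1-p}.
\]
With $p=9$, this gives $P(r(Y_\sigma)=\delta/4)\le CT\beta^{-8}\delta^{-18}\le C/\beta$. With $p=2$, H\"older's inequality and \eqref{range} give
\begin{equation}\label{Ibound}
\|I\|_{L^4}\le CT\beta^{-1/2}+T\delta^2+\rho^2\le C\sqrt T/\rho.
\end{equation}
By \eqref{Lw} with $w=\varphi$, and since $|\varphi(u)-u|\le\frac12$,
\begin{equation}\label{pos}
u(Y_\sigma)-\sigma=N+O(1+I),\qquad\text{so that}\quad\|u(Y_\sigma)-\sigma\|_{L^4}\le C\sqrt T.
\end{equation}
As $\sigma\le\beta/2$, we get $P(|u(Y_\sigma)|=\beta)\le CT^2/\beta^4$. Altogether, $P(\tau\le T)\le C/\beta\le C\rho^{-8}$.

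\emph{Step 2: $G$ reads the position.} On $\{\tau>T\}$ we have $G(Y_T)=G(\xi(u(Y_T)))+O(1)$. Using \eqref{Gcurve}, \eqref{pos} and $|\sin y-y|\le y^2$, we obtain on this event
\[
G(Y_T)=\frac{\rho N}{\sqrt T}+O\Big(1+\frac{\rho I}{\sqrt T}+\frac{(u(Y_\sigma)-\sigma)^2}T\Big).
\]
The error is $O(1)$ in $L^2$ by \eqref{Ibound} and \eqref{pos}. On $\{\tau\le T\}$, H\"older's inequality bounds the $L^2$ norm of $G(Y_T)-\rho N/\sqrt T$ by $C\rho^2P(\tau\le T)^{1/4}\le C$. Hence
\begin{equation}\label{read}
\big\|G(Y_T)-\rho N/\sqrt T\big\|_{L^2}\le C.
\end{equation}

\emph{Step 3: $N$ and $Q_T$ are correlated.} By \eqref{tube}, \eqref{Gcurve} and $|\nabla^2G|\le C$, on $\K$ we have
\[
\langle\nabla u,\nabla G\rangle=\langle\xi',\nabla G(\xi)\rangle+O(\eta)=g'(u)+O(\eta+\rho/\sqrt T).
\]
With \eqref{gdef} and \eqref{Lw}, this gives $\varphi'(u)\langle\nabla u,\nabla G\rangle=c_*+\LL(\sin\circ\,u)+O(\eta+\rho/\sqrt T)$. By It\^o's formula, $|E\int_0^\sigma\LL(\sin\circ\,u)(Y_t)dt|\le1$. Therefore
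\[
E[NQ_T]=2E\int_0^\sigma\big(\varphi'(u)\langle\nabla u,\nabla G\rangle\big)(Y_t)\,dt=2c_*E[\sigma]+O(1+E[I]+\rho\sqrt T)=2c_*T+O(T/\rho^2).
\]
For large $\rho$ this is at least $c_*T$. Then \eqref{read} gives $E[G(Y_T)Q_T]\ge(c_*\rho-C)\sqrt T$. Since $C$ does not depend on $\rho$, the lemma follows.
\end{proof}

From now on $\rho$ is fixed.

\subsection{Proof of (\ref{low})}

Put $\Psi(\theta)=E[G(Y_T^\theta)]$. By Girsanov's theorem, $\Psi(\theta)=E[G(Y_T)\mathcal E_T]$, where $\mathcal E$ is the stochastic exponential of $V=-\beta\theta Q/2$. We claim that, for $|\theta|\le1$,
\begin{equation}\label{taylor}
\Big|\Psi(\theta)-\Psi(0)+\frac{\beta\theta}2E[G(Y_T)Q_T]\Big|\le C_\rho\,\beta^2\theta^2T.
\end{equation}
We have $d\langle V\rangle_t\le(q/T)\,dt$ with $q=C\beta^2\theta^2T$. Thus $E[(\mathcal E_t-1)^2]\le e^q-1$ for $t\le T$. Since $\mathcal E_T-1-V_T=\int_0^T(\mathcal E_t-1)\,dV_t$, it follows that
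\[
E[(\mathcal E_T-1-V_T)^2]\le q(e^q-1).
\]
As $G$ is bounded, this proves \eqref{taylor} when $q\le1$. When $q>1$, the left side of \eqref{taylor} is at most $C_\rho(1+\sqrt q)\le 2C_\rho q$.

Combining \eqref{gapz}, \eqref{taylor} and Lemma \ref{cov}, we obtain
\[
\gen(X_{\beta T})=-E[\bar z\,\Psi(\bar z)]\ge\frac{\beta\sqrt T}n-C_\rho\frac{\beta^2T}{n^{3/2}}\ge\frac{\beta\sqrt T}{2n},
\]
provided that $T\le c_1n/\beta^2$ for a small $c_1=c_1(d)>0$. Take $T=\min\{\beta/\rho^2,\ c_1n/\beta^2\}$. If $T\ge\rho^6$, then \eqref{range} holds and \eqref{low} follows.

It remains to treat the case $T<\rho^6$, in which $\beta<\rho^8$ or $n<\rho^6\beta^2/c_1$. In both situations,
\[
\min\{n^{-1/2},\beta^{3/2}/n\}\le C_\rho\min\{n^{-1/2},\beta/n\}.
\]
Here a flat well suffices. Take $F(x)=\frac12(|x|-1)_+^2+2$, $G(x)=x_1$ and $x_0=0$. Then Assumption \ref{ass} holds with $\alpha_0=(\frac12,2,1,2)$. Let $\nu\propto e^{-\beta F}dx$, and let
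\[
\zeta(v)=\frac{\nu(x_1\sinh(vx_1))}{\nu(\cosh(vx_1))}
\]
be the mean of $x_1$ under the probability measure proportional to $e^{vx_1}\nu$. The function $\zeta$ is odd and increasing. For $0\le v\le1$ and $\beta\ge1$,
\[
\zeta(v)\ge v\,\frac{\int_{|x|\le1}x_1^2\,dx}{\int\cosh(x_1)\,e^{-(|x|-1)_+^2/2}\,dx}=c_2v,\qquad c_2=c_2(d)>0.
\]
The Paley--Zygmund inequality gives $P(|\bar z|\ge\frac12n^{-1/2})\ge3/16$. By \eqref{gapz} and Lemma \ref{gibbs}(iv),
\[
\lim_{t\to\infty}\gen(X_t)=E\big[|\bar z|\,\zeta(\beta|\bar z|)\big]\ge\frac{3c_2}{64}\min\Big\{\frac1{\sqrt n},\frac\beta n\Big\}.
\]
Choosing one $\alpha_0$ that serves both examples finishes the proof. \qed

\section{Proof of Theorem \ref{SA}}\label{pf3}

In this section $C$ depends only on $\alpha_1$.

\subsection{Proof of (\ref{SA1}) and (\ref{SA2})}

The argument of Section \ref{peel} uses the process only through Lemma \ref{moment}. That lemma holds for $Z$ with $\beta=\gamma(0)$, which gives \eqref{SA1}.

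Now let $\gamma$ be a doubling schedule and let $t\in[s_k,s_{k+1})$. For $j\le k$, let $\Pi_j$ and $\Pi'_j$ be the transition operators over $[s_j,\min\{s_{j+1},t\}]$ for the samples $S$ and $S^i$. Then
\[
\Pi_0\cdots\Pi_k-\Pi_0'\cdots\Pi_k'=\sum_{j=0}^k\Pi_0\cdots\Pi_{j-1}(\Pi_j-\Pi_j')\Pi'_{j+1}\cdots\Pi'_k.
\]
The function $f_j=\Pi'_{j+1}\cdots\Pi'_k\,\ell(\cdot;z_i)$ is continuous. By Lemma \ref{moment}, $|f_j(x)|\le C(1+|x|^2)$ uniformly in $j$ and $k$. Proposition \ref{stab} therefore gives
\[
|(\Pi_j-\Pi'_j)f_j(x)|\le C(1+|x|^5)\,2^{3j/2}/n.
\]
We apply $\Pi_0\cdots\Pi_{j-1}$, use Lemma \ref{moment} again, and sum over $j\le k$. The result is at most $C(1+|x_0|^5)2^{3k/2}/n$. Identity \eqref{replace} holds equally for $Z$, and \eqref{SA2} follows. \qed

\subsection{Proof of (\ref{SA3})}

Condition on $S$ and put $F=L_n$. Let $t\in[s_k,s_{k+1})$ with $k\ge1$, and put $\beta=2^{k-1}$. Write $\mu_\beta\propto e^{-\beta F}dx$ and $f=\Pi_kF$, so that $0\le f(x)\le C(1+|x|^2)$.

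If $|x|^2\le\beta$, Lemma \ref{gibbs}(iv) gives
\[
|\Pi_{k-1}f(x)-\mu_\beta(f)|\le\exp\{C\beta^2-e^{(\kappa-C)\beta}\}\le1/\beta
\]
for a sufficiently large $\kappa\ge2$. If $|x|^2>\beta$, then $\Pi_{k-1}f(x)\le C(1+|x|^2)\le C|x|^4/\beta$. Hence, by Lemma \ref{moment},
\[
E[F(Z_t)\mid S]\le\mu_\beta(f)+C(1+|x_0|^4)/\beta.
\]

Next, $\mu_\beta(f)=\nu(F)$ with $\nu=\mu_\beta\Pi_k$. We bound this by the entropy argument of \cite{Harel}. Since $\Pi_k$ preserves $\mu_{2\beta}$, we have $\KL(\nu\|\mu_{2\beta})\le\KL(\mu_\beta\|\mu_{2\beta})$. This rearranges to $\KL(\nu\|\mu_\beta)+\beta\nu(F)\le\beta\mu_\beta(F)$, so $\nu(F)\le\mu_\beta(F)$.

Finally, put $F_*=\min F\le B$. Jensen's inequality, the Lipschitz bound on $\nabla F$ and Lemma \ref{growth} give the following version of \cite[Proposition 11]{RRT}:
\[
\frac\beta2\,\mu_\beta(F-F_*)\le\log\frac{\int e^{-\beta(F-F_*)/2}dx}{\int e^{-\beta(F-F_*)}dx}\le\log\frac{\int e^{-(F-F_*)/2}dx}{(2\pi/(\beta M))^{d/2}}\le C\log(\beta+1).
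\]
Since $E[\min L_n]\le\min L$, we conclude that
\[
E[L_n(Z_t)]-\min L\le C(1+|x_0|^4)\frac{\log(\beta+1)}\beta.
\]
Moreover, $e^{\kappa\beta}\le t\le2e^{2\kappa\beta}$, so $\beta$ is comparable to $\log t$. Adding the smaller of \eqref{SA1} and \eqref{SA2} proves \eqref{SA3}. \qed

\appendix
\section{Appendix}

\subsection{Growth and moment bounds}\label{appA}

The estimates of this subsection are standard; compare \cite{RRT,Suzuki}.

\begin{lem}\label{growth}
An admissible $F$ satisfies
\[
|\nabla F|^2\le2MF,\qquad F(y)\le2F(x)+M|x-y|^2,\qquad\frac m4|x|^2-b\le F(x)\le2B+M|x|^2.
\]
\end{lem}

\begin{proof}
We have $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac M2|y-x|^2$. The choice $y=x-\nabla F(x)/M$ gives the first inequality. Young's inequality then gives the second, and hence the upper bound in the third. Finally,
\[
F(x)\ge F(x)-F(x/\sqrt2)\ge\int_{1/\sqrt2}^1\Big(ms|x|^2-\frac bs\Big)ds\ge\frac m4|x|^2-b.\qedhere
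\]
\end{proof}

\begin{lem}\label{moment}
Let $Z$ solve \eqref{SAeq} with an admissible $F$ in place of $L_n$, and suppose $\gamma\ge\beta>0$. Then $\sup_{t\ge0}E[|Z_t|^6]\le C\Lambda^3$, where $\Lambda=1+|x_0|^2+d/\beta$.
\end{lem}

\begin{proof}
At each time, the generator applied to $|x|^6$ is at most
\[
6|x|^4\big(-m|x|^2+b+(d+4)/\beta\big)\le-3m|x|^6+C(1+d/\beta)^3.
\]
Apply It\^o's formula to $e^{3mt}|Z_t|^6$, localize, and use Fatou's lemma.
\end{proof}

\begin{rem}\label{moll}
Convolve an admissible $F$ with a smooth symmetric probability density supported in $\{|x|\le\epsilon\}$. The result is regular. Its values differ from those of $F$ by at most $M\epsilon^2$, and its gradient by at most $M\epsilon$. For small $\epsilon$ it is therefore admissible for $(m/2,b+1,M,B+1)$. By Gronwall's lemma, the two diffusions differ by at most $M\epsilon te^{Mt}$ at time $t$. Thus $P_tf(x_0)$ and $\mu(f)$ converge as $\epsilon\to0$ for every continuous $f$ of quadratic growth.
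\end{rem}

\subsection{Results on the Gibbs measure}\label{appB}

\begin{lem}\label{gibbs}
Let $F$ be regular and admissible, let $\beta\ge1$, and put $t_0=1/(2M)$.
\begin{itemize}
\item[(i)] $\mu(e^{\beta m|x|^2/8})\le e^{C(\beta+d)}$.
\item[(ii)] $C_P\le e^{C(\beta+d)}$.
\item[(iii)] The law $P_{t_0}(x_0,\cdot)$ has a density $h\le e^{C\beta\Lambda}$ with respect to $\mu$.
\item[(iv)] If $f$ is continuous, $|f(x)|\le1+|x|^2$ and $t\ge t_0$, then
\[
|P_tf(x_0)-\mu(f)|\le\exp\{C\beta\Lambda-te^{-C(\beta+d)}\}.
\]
This part does not require $F$ to be regular.
\end{itemize}
\end{lem}

\begin{proof}
(i) By Lemma \ref{growth}, $\Xi=\int e^{-\beta F}dx$ satisfies
\begin{equation}\label{part}
e^{-2\beta B}\Big(\frac\pi{\beta M}\Big)^{d/2}\le\Xi\le e^{\beta b}\Big(\frac{4\pi}{\beta m}\Big)^{d/2}.
\end{equation}
Similarly, $\int e^{\beta m|x|^2/8-\beta F}dx\le e^{\beta b}(8\pi/(\beta m))^{d/2}$. Dividing by $\Xi$ gives (i).

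(ii) We follow the method of \cite{BBCG}. Put $a=1+b+d/\beta$, $r^2=2a/m$ and $\mathcal B=\{|x|\le r\}$. Let $u$ be a $C_c^\infty$ function plus a constant, chosen so that $\int_{\mathcal B}u\,dx=0$. Integration by parts and Young's inequality give
\[
\mu(u^2\langle x,\nabla F\rangle)=\frac1\beta\,\mu\big(d\,u^2+2u\langle x,\nabla u\rangle\big)\le\mu\Big(u^2\Big(\frac d\beta+\frac m2|x|^2\Big)\Big)+\frac2{m\beta}\mu(\Gamma(u)).
\]
Since $\frac m2|x|^2-b-d/\beta\ge1-a\mathbf 1_{\mathcal B}$, dissipativity yields
\[
\mu(u^2)\le a\,\mu(u^2\mathbf 1_{\mathcal B})+\frac2{m\beta}\mu(\Gamma(u)).
\]
On $\mathcal B$ we have the Poincar\'e inequality $\int_{\mathcal B}u^2dx\le r^2\int_{\mathcal B}|\nabla u|^2dx$ \cite{PW}, and $0\le F\le2B+Mr^2$. Hence $\mu(u^2\mathbf 1_{\mathcal B})\le\beta r^2e^{\beta(2B+Mr^2)}\mu(\Gamma(u))$. As $\beta r^2\le C(\beta+d)$, (ii) follows.

(iii) Let $\tilde W_t=x_0+\sqrt{2/\beta}\,W_t$. We use Girsanov's theorem for drifts of linear growth \cite[Section 3.5]{KarS} and It\^o's formula. On $[0,t_0]$, the density of the law of the diffusion with respect to that of $\tilde W$ is
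\[
\exp\Big\{\frac\beta2\big(F(x_0)-F(\tilde W_{t_0})\big)+\int_0^{t_0}\Big(\frac12\Delta F-\frac\beta4|\nabla F|^2\Big)(\tilde W_s)\,ds\Big\}.
\]
The integral is at most $d/4$, and $\tilde W_{t_0}$ has covariance $I/(\beta M)$. Therefore
\[
h(y)\le\Xi\Big(\frac{\beta M}{2\pi}\Big)^{d/2}\exp\Big\{\frac\beta2\big(F(x_0)+F(y)-M|y-x_0|^2\big)+\frac d4\Big\}.
\]
By Lemma \ref{growth} and \eqref{part}, this is at most $(2M/m)^{d/2}\exp\{\beta b+\frac32\beta F(x_0)+\frac d4\}\le e^{C\beta\Lambda}$.

(iv) We have $|P_tf(x_0)-\mu(f)|\le\|h\|_\infty\,e^{-(t-t_0)/C_P}\|f\|_{L^2(\mu)}$. Apply (i)--(iii), and then Remark \ref{moll}.
\end{proof}

\subsection{Results on generalization bound}

\begin{lem}\label{chain}
Under Assumption \ref{ass}, $E[\sup_{|w|\le R}|L(w)-L_n(w)|]\le O_{\alpha_0}(R^2\sqrt{d/n})$ for all $R\ge1$.
\end{lem}

\begin{proof}
Let $\sigma_i$ be independent random signs and put $V_w=n^{-1}\sum_i\sigma_i\ell(w;z_i)$. By symmetrization, the left side is at most $2E[\sup_{|w|\le R}|V_w|]$. Given $S$, the process $V$ has sub-Gaussian increments on the ball for the metric $C_{\alpha_0}Rn^{-1/2}|w-w'|$, and $E|V_0|\le Bn^{-1/2}$. For $s\le R$, the ball is covered by $(3R/s)^d$ balls of radius $s$. Dudley's inequality \cite[Section 8.1]{Ver} gives
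\[
E\Big[\sup_{|w|\le R}|V_w-V_0|\Big]\le O_{\alpha_0}\Big(\frac R{\sqrt n}\int_0^R\sqrt{d\log(3R/s)}\,ds\Big)=O_{\alpha_0}\big(R^2\sqrt{d/n}\big).\qedhere
\]
\end{proof}

\subsection{Results on embedding and extension}

\begin{thm}[Assouad \cite{Assouad}]\label{assouad}
There are $k\in\mathbb N$, $C>0$ and $\psi_0:\R\to\R^k$ such that, for all $u,v\in\R$,
\[
|u-v|^{1/2}\le|\psi_0(u)-\psi_0(v)|\le C|u-v|^{1/2}.
\]
\end{thm}

\begin{thm}[Whitney; see {\cite[Chapter VI, Theorem 4]{Stein}}]\label{ext}
Let $\K\subset\R^d$ be closed. Let $H:\K\to\R$ and $V:\K\to\R^d$ be bounded by $A$, and suppose that, for $x,y\in\K$,
\[
|H(y)-H(x)-\langle V(x),y-x\rangle|\le A|x-y|^2,\qquad|V(x)-V(y)|\le A|x-y|.
\]
Then there is $\tilde H\in C^1(\R^d)$ with $\tilde H=H$ and $\nabla\tilde H=V$ on $\K$. Moreover, $|\tilde H|$, $|\nabla\tilde H|$ and the Lipschitz constant of $\nabla\tilde H$ are $O_d(A)$.
\end{thm}

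\end{document}
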